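# Karger's Algorithm and the Random Walker: How Far They Can Disagree and How Often Gibbs Forests Find Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The seeded version of Karger's contraction algorithm and the random walker both segment a weighted graph by means of a random spanning forest, but they draw the forest from different distributions. We ask how unlikely one method can make a segmentation of which the other is confident. On $n$ vertices, the worst case over all graphs, weights and seeds is $\exp(-n^{1/2+o(1)})$ in both directions. If contraction produces the segmentation with probability at least $1/2$, the worst case is $\exp(-\Theta(\sqrt{n/\log n}))$. With the roles exchanged, we determine the exponent up to a factor $O(\log n)$. We then prove the counterpart of Karger's theorem for the Gibbs distribution over spanning 2-forests: every global minimum cut has probability at least $e^{-2\sqrt n}/n$, and the constant 2 cannot be improved.

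## 1 Introduction

Random spanning forests are a common source of graph cuts. The edges chosen by Karger's algorithm [8] form a forest that induces a minimum cut with inverse polynomial probability. The random walker [4], known in semi-supervised learning as harmonic energy minimization [19], computes the label probabilities of a forest drawn from a Gibbs distribution [3].

Jenner, Fita Sanmartín and Hamprecht [7] connected these two methods. They introduced a seeded contraction algorithm and observed that it differs from the random walker only in its distribution over forests. They argued heuristically that both methods should usually prefer the same labels, and their image segmentations are indeed very similar. This suggests a question about the worst case. *If one method is confident of a segmentation, how unlikely can that segmentation be under the other?*

In Section 3, we show that its probability can drop to $\exp(-n^{1/2+o(1)})$ and no further, whichever method is the confident one. The bounds do not depend on the edge weights or on the number of labels. When contraction is the confident method, we find the exponent up to a constant factor. This also tells us how confident contraction must be before the random walker is forced to return the same segmentation.

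In Section 4, we turn to global minimum cuts. The conclusion of [7] asks whether Karger's guarantee has an analog for Gibbs forests. We show that no polynomial guarantee exists, and that the worst-case probability is $e^{-2\sqrt n}$ up to polynomial factors.

**Related work.** Contraction samples a minimum spanning tree for independent random edge lengths, whereas the Gibbs distribution is that of the weighted uniform spanning tree [13]. Apart from [7], the closest work we know concerns the probabilities of individual trees. Babson et al. [1] identify the most and least likely minimum spanning trees of the complete graph, and Tapp [16] bounds the exponential decay rates on grids. Yu [18] compares the analogous two ways of sampling a subset of fixed size. We are not aware of earlier bounds relating the probabilities of a *cut* under the two distributions on general weighted graphs.

Our proofs borrow several ideas. Packing balls in a spectral embedding comes from [10, 11], and decomposing a current into paths to study random passage times comes from [12]. Our use of random walk excursions was suggested by [6]. Tree packings were applied to minimum cuts by Karger [9].

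## 2 Background

Graphs $G=(V,E,w)$ are undirected and connected, with positive weights and $n\ge3$ vertices. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

In a *seeded graph*, some vertices carry labels. Seeds with the same label are merged, and edges between seeds are deleted. An *$s$-$t$-graph* has exactly two seeds $s$ and $t$. A *segmentation* $\sigma$ extends the labeling to all vertices, and its *cut set* $\partial\sigma$ consists of the edges whose endpoints receive different labels. We write $\mathcal F_s$ for the set of spanning forests with exactly one seed in each component. Each such forest induces a segmentation.

### 2.1 Contraction algorithms

Karger's algorithm contracts an edge chosen with probability proportional to its weight, and repeats this until two vertices are left.

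**Theorem 1** ([8]). *Karger's algorithm outputs any given global minimum cut with probability at least $\binom n2^{-1}$.*

The *seeded contraction algorithm* [7] works in the same way, but discards every edge that would merge two seeds. The contracted edges form a forest in $\mathcal F_s$. We write $p_{\rm contr}(\sigma)$ for the probability that this forest induces $\sigma$.

### 2.2 Random walker / Gibbs forests

The Gibbs distribution on $\mathcal F_s$ gives a forest $f$ probability proportional to $w(f)=\prod_{e\in f}w_e$. We write $p_{\rm rw}(\sigma)$ for the probability that such a forest induces $\sigma$, and $p_{\rm rw}(v\sim l)$ for the probability that it gives the vertex $v$ the label $l$. The latter is also the probability that the first seed reached by a random walk from $v$ has label $l$ [3]. The random walker assigns each vertex its most probable label. In particular, it returns $\sigma$ whenever $p_{\rm rw}(\sigma)>1/2$.

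Without seeds, we use the same weights $w(f)$ on all spanning forests with two components. We write $p_{\rm Gibbs}(S,T)$ for the probability that the components are $S$ and $T$.

## 3 Comparison results

We begin with the case in which contraction is the confident method.

**Theorem 2.** *Let $0<x\le n^{0.9}$.*

*(a) For every seeded graph on $n$ vertices and every segmentation $\sigma$,*
$$p_{\rm contr}(\sigma)\ge e^{-x}\quad\Longrightarrow\quad p_{\rm rw}(\sigma)\ge\exp\Big(-C\sqrt{xn/\log n}\Big).$$

*(b) If also $x\ge(\log n)/n$, there is a planar $s$-$t$-graph on $n$ vertices with a segmentation $\sigma$ such that*
$$p_{\rm contr}(\sigma)\ge e^{-x}\qquad\text{and}\qquad p_{\rm rw}(\sigma)\le\exp\Big(-c\sqrt{xn/\log n}\Big).$$

All proofs are in the appendix. The graph in (b) is a *fan*: a path of unit edges starts at $s$, and each of its other vertices is joined to $t$ by an edge of small weight $b$. Contraction usually finishes the path before it picks any light edge, provided that $b\ll1/(n\log n)$. A random walk, however, leaks to $t$ after travelling a distance of about $b^{-1/2}$. So contraction can assign the entire path to $s$ with probability $0.99$, while the random walker assigns all but $O(\sqrt{n\log n})$ vertices to $t$.

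For (a), we bound $1/p_{\rm rw}(\sigma)$ by a determinant $\prod_k(1+\lambda_k)$. A large eigenvalue $\lambda_k$ yields about $k$ disjoint regions of high electrical resistance, each with $O(n/k)$ vertices. Contraction is slow to cross such a region, and it is unlikely to be fast in many disjoint regions at once. This forces $\lambda_k$ to decay roughly like $xn/(k^2\log n)$, and summing over $k$ produces the square root.

**Corollary 3.** *If $p_{\rm contr}(\sigma)\ge1-c\,(\log n)/n$, then the random walker returns $\sigma$. For large $n$, this is false if $c$ is replaced by a sufficiently large constant.*

We now exchange the roles of the two methods.

**Theorem 4.**

*(a) Let $0<y\le n$. For every seeded graph on $n$ vertices and every segmentation $\sigma$,*
$$p_{\rm rw}(\sigma)\ge\frac1{1+y}\quad\Longrightarrow\quad p_{\rm contr}(\sigma)\ge\exp\Big(-7\sqrt{y\,n\log n}\Big).$$

*(b) For all large $n$, there is a planar $s$-$t$-graph on $n$ vertices with a segmentation $\sigma$ such that*
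$$p_{\rm rw}(\sigma)\ge\frac12\qquad\text{and}\qquad p_{\rm contr}(\sigma)\le\exp\Big(-c\sqrt{n/\log n}\Big).$$

The example consists of bundles of many parallel paths of logarithmic length. Such a bundle conducts well but takes a long time to contract. The proof of (a) is an induction with two kinds of steps. If the cut is light relative to the rest of the graph, one ordinary contraction is almost safe. Otherwise, we contract all edges visited by a random walk excursion from the seeds, which lowers the resistances enough to pay for the risk.

At $y=1$, the exponents in (a) and (b) differ by a factor of order $\log n$. We have not closed this gap.

The two directions behave alike only at high confidence. By Theorem 2, an inverse polynomial value of $p_{\rm contr}(\sigma)$ still implies $p_{\rm rw}(\sigma)\ge e^{-O(\sqrt n)}$. The converse fails. On a path from $s$ to $t$ with $r$ unit edges followed by one edge of weight $r$, the cut at the last edge has $p_{\rm rw}=1/(1+r^2)$ but $p_{\rm contr}=\binom{2r}{r}^{-1}$.

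## 4 Gibbs sampling of minimum cuts

Placing one seed on each side of a global minimum cut can only increase the probability that contraction finds it. By Theorem 1, we may therefore apply Theorem 2 with $x=2\log n$. The logarithms cancel, and the cut has $p_{\rm rw}\ge e^{-O(\sqrt n)}$. Using the minimality of the cut directly gives the best constant, and no seeds are needed.

**Theorem 5.** *Every global minimum cut $(S,T)$ of a graph on $n$ vertices satisfies*
$$p_{\rm Gibbs}(S,T)\ge\frac{e^{-2\sqrt{n-2}}}{n-1}.$$
*For even $n\to\infty$, there are graphs whose unique minimum cut satisfies*
$$p_{\rm Gibbs}(S,T)\le(1+o(1))\,n^2e^{-2\sqrt n}.$$

In the worst case, one thus needs $e^{2\sqrt n+O(\log n)}$ independent Gibbs forests to see a minimum cut, compared with $O(n^2)$ runs of Karger's algorithm.

The lower bound rests on the fact that each side of a minimum cut contains a fractional packing of spanning trees whose value is half the cost of the cut. Convexity reduces the problem to a single tree, where the determinant can be evaluated from the leaves upward. The matching example consists of two cycles joined by a very light complete bipartite graph.

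## 5 Conclusion

Seeded contraction and the random walker can return very different segmentations, even on planar graphs. Still, a segmentation of which one method is confident keeps probability at least $\exp(-n^{1/2+o(1)})$ under the other, and this is attained in both directions. The same square root governs how often Gibbs forests find minimum cuts.

Two questions remain. We expect the example in Theorem 4(b) to have the correct order, which would make the two directions agree up to constants. It would also be useful to know how much the bounds improve on image grids with bounded weight ratios.

# Appendix

## A Formulas for the two probabilities

We regard weights as conductances. We use the matrix-tree theorem and standard facts about electrical networks [13, Chapters 2 and 4].

Merge all seeds into one root $o$, keeping parallel edges. The forests in $\mathcal F_s$ become the spanning trees of this rooted graph, and a forest induces $\sigma$ exactly when it avoids $\partial\sigma$. Let $G_0$ be the rooted graph without the edges of $\partial\sigma$. If $G_0$ is disconnected, both probabilities vanish, so we assume that it is connected. We use the following notation.

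- $L$ is the Laplacian of $G_0$ without the row and column of $o$.
- $R_v=(L^{-1})_{vv}$ is the effective resistance between $v$ and $o$ in $G_0$.
- The *mass* $b_v$ of a vertex $v\ne o$ is the total weight of the edges of $\partial\sigma$ at $v$, and $B=\operatorname{diag}(b_v)$.
- Each edge $e$ *opens* at an independent exponential time $\xi_e$ of rate $w_e$.
- $\tau_v$ is the first time at which $G_0$ contains an open path from $v$ to $o$, with $\tau_o=0$.
- $X=\sum_{v\neq o} b_v\tau_v$.

**Lemma 6.** *We have*
$$1+\sum_v b_vR_v\;\le\;\frac1{p_{\rm rw}(\sigma)}\;\le\;\det(I+L^{-1}B) \tag{1}$$
*and*
$$p_{\rm contr}(\sigma)=\mathbb E\exp\Big(-\sum_{e=uv\in\partial\sigma}w_e\max(\tau_u,\tau_v)\Big). \tag{2}$$
*In particular, $\mathbb Ee^{-X}\le p_{\rm contr}(\sigma)\le\mathbb Ee^{-X/2}$.*

*Proof.* Let $L'$ be the Laplacian of the edges in $\partial\sigma$, again without the row and column of $o$. The matrix-tree theorem gives $1/p_{\rm rw}(\sigma)=\det(L+L')/\det L$.

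Group the vertices by label. Then $L$ is block diagonal, and the diagonal blocks of $L'$ are those of $B$. By Fischer's inequality [5], the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence $\det(L+L')\le\det(L+B)$. Since $L^{-1}L'$ has non-negative eigenvalues, we also have
$$\det(I+L^{-1}L')\ge1+\operatorname{tr}(L^{-1}L')=1+\operatorname{tr}(L^{-1}B).$$
This proves (1).

By memorylessness, seeded contraction has the same law as contracting the edges of the rooted graph in the order in which they open, skipping loops. For $e=uv\in\partial\sigma$, every path from $u$ to $v$ in $G_0$ contains $o$. As long as no cut edge has been contracted, $e$ is therefore a loop exactly from time $\max(\tau_u,\tau_v)$ on. So the output is $\sigma$ if and only if $\xi_e>\max(\tau_u,\tau_v)$ for every cut edge. Conditioning on the opening times in $G_0$ gives (2). The last claim follows from $X=\sum_{e=uv\in\partial\sigma}w_e(\tau_u+\tau_v)$. ∎

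## B Proofs for confident contraction

We first show that a small region of high resistance is slow to cross.

**Lemma 7.** *Let $U$ be a set of at most $N$ non-root vertices of $G_0$, where $N\ge16$. Let $\rho$ be the effective resistance between a vertex $v\in U$ and the complement of $U$. Let $A$ be the event that an open path joins $v$ to the complement of $U$ at time $\theta$, and let $a\ge N\theta/\rho$. Then:*

*(i) $\mathbb P(A)\le a$.*

*(ii) $\mathbb P(A)\le1/8$ if $a\le c_0\log N$, where $c_0>0$ is an absolute constant.*

*Proof.* Let $\phi$ be the voltage of the unit current from $v$ to the complement of $U$. Thus $\phi(v)=\rho$, $\phi=0$ outside $U$, and $0\le\phi\le\rho$. Write $\delta_e$ for the absolute voltage difference along $e$. The current is acyclic, so it is a convex combination of simple paths, each with at most $N$ edges. Its energy is $\rho$. Therefore
$$\sum_ew_e\delta_e\le N,\qquad\sum_ew_e\delta_e^2=\rho.$$

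On $A$, the sum of $\delta_e$ over the edges open at time $\theta$ is at least $\rho$. This sum has expectation at most $\theta N$, so Markov's inequality gives (i).

For (ii), put $M=\lceil N^{1/4}\rceil$. Call $e$ *long* if $\delta_e>\rho/M$, and *short* otherwise. The long edges have total weight at most $M^2/\rho$. So the probability that one of them is open at time $\theta$ is at most $\theta M^2/\rho\le4a/\sqrt N$.

For $u\in(0,1)$ and $0\le j<M$, let $\Pi_j$ be the set of edges leaving $\{\phi\ge(j+u)\rho/M\}$. The average of $\sum_jw(\Pi_j)$ over $u$ is $(M/\rho)\sum_ew_e\delta_e$. We may therefore fix $u$ with $\sum_jw(\Pi_j)\le MN/\rho$.

A path that witnesses $A$ meets every $\Pi_j$, and a short edge belongs to at most one of these sets. By independence and Jensen's inequality, the probability that every $\Pi_j$ contains an open short edge is at most
$$\prod_j\big(1-e^{-\theta w(\Pi_j)}\big)\le\exp\Big(-\sum_je^{-\theta w(\Pi_j)}\Big)\le\exp(-Me^{-a}).$$
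For $a\le\frac18\log N$, we obtain
$$\mathbb P(A)\le\frac{\log N}{2\sqrt N}+\exp(-N^{1/8}).$$
This is at most $1/8$ once $N$ exceeds an absolute constant $N_0\ge16$. With $c_0=1/(8\log N_0)$, the case $N\le N_0$ follows from (i). ∎

**Lemma 8.** *Suppose that $p_{\rm contr}(\sigma)\ge e^{-x}$ with $x>0$. Then the eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ of $L^{-1}B$ satisfy*
$$\lambda_k\le\frac{Cxn}{k^2}\,e^{32x/k}\quad\text{for all }k,\qquad\qquad\lambda_k\le\frac{Cxn}{k^2\log(16n/k)}\quad\text{for }k\ge64x.$$

*Proof.* Fix $k$ with $\lambda_k>0$. We proceed in three steps.

**1. Deadlines.** Let $\mathbb P$ be the law of the opening times in $G_0$, and let $\nu$ have density $e^{-X/2}/\mathbb Ee^{-X/2}$ with respect to $\mathbb P$. Writing $D$ for relative entropy, Lemma 6 gives
$$D(\nu\,\|\,\mathbb P)+\tfrac12\mathbb E_\nu X=-\log\mathbb Ee^{-X/2}\le x.$$
Both terms on the left are non-negative. Setting $\theta_v=2\,\mathbb E_\nu\tau_v>0$, we conclude that
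$$D(\nu\,\|\,\mathbb P)\le x,\qquad\sum_vb_v\theta_v\le4x,\qquad\nu(\tau_v\le\theta_v)\ge\tfrac12. \tag{3}$$

**2. Disjoint regions.** Choose eigenvectors $f_1,\dots,f_k$ for $\lambda_1,\dots,\lambda_k$ that are orthonormal with respect to $B$. Then $f_j^\top Lf_j=1/\lambda_j$. Put $F(v)=(f_1(v),\dots,f_k(v))$ and $F(o)=0$. For all $z\in\mathbb R^k$,
$$\sum_vb_v\langle F(v),z\rangle^2=\|z\|^2,\qquad\sum_{e=uv\in G_0}w_e\|F(u)-F(v)\|^2\le\frac k{\lambda_k}. \tag{4}$$

The numbers $\mu_v=b_v\|F(v)\|^2$ sum to $k$. Call a non-root vertex $v$ *good* if $\theta_v\le(8x/k)\|F(v)\|^2$, which in particular implies $F(v)\ne0$. By (3), the other vertices contribute at most $k/2$ to $\sum_v\mu_v$.

Take a maximal family of good vertices $v_i$ whose vectors $F(v_i)$ make pairwise angles greater than $\pi/4$. Every good vertex has its vector within angle $\pi/4$ of some $F(v_i)$. By the first identity in (4), each of these cones contributes at most 2 to $\sum_v\mu_v$. The family therefore has at least $k/4$ members.

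Define
$$g_i(u)=\max\big(0,\ \tfrac14\|F(v_i)\|-\|F(u)-F(v_i)\|\big),\qquad U_i=\{u:g_i(u)>0\}.$$
The sets $U_i$ avoid $o$, and they are disjoint because $\arcsin\frac14<\pi/8$. Let $\rho_i$ be the effective resistance between $v_i$ and the complement of $U_i$. By Dirichlet's principle, $g_i^\top Lg_i\ge\|F(v_i)\|^2/(16\rho_i)$.

Along an edge $uv$, at most two of the functions $g_i$ change, each by at most $\|F(u)-F(v)\|$. So (4) gives $\sum_ig_i^\top Lg_i\le2k/\lambda_k$. As the $v_i$ are good,
$$\sum_i\frac{\theta_{v_i}}{\rho_i}\le\frac{256x}{\lambda_k},\qquad\sum_i|U_i|\le n.$$

Put $N=16n/k$. At most $k/16$ indices have $|U_i|>N$, and at most $k/16$ have $\theta_{v_i}/\rho_i>4096x/(k\lambda_k)$. Discard both groups. At least $k/8$ indices remain, and each satisfies $|U_i|\le N$ and
$$\frac{N\theta_{v_i}}{\rho_i}\le a:=\frac{2^{16}xn}{k^2\lambda_k}.$$

**3. One region is crossed quickly.** Let $A_i$ be the event that an open path joins $v_i$ to the complement of $U_i$ at time $\theta_{v_i}$. By (3), $\nu(A_i)\ge1/2$. The event depends only on the set $E_i$ of edges that touch $U_i$, and each edge lies in at most two of these sets.

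Let $D_i$ be the relative entropy of the marginal of $\nu$ on $E_i$ with respect to that of $\mathbb P$. We use Shearer's inequality in the form $\sum_iD_i\le2D(\nu\,\|\,\mathbb P)$, see [14]. To verify it, order the edges and write $D(\nu\,\|\,\mathbb P)$ by the chain rule as a sum of non-negative terms, one per edge. Since $\mathbb P$ is a product measure, convexity shows that $D_i$ is at most the sum of the terms belonging to $E_i$.

Hence some remaining index has $D_i\le16x/k$. Applying the data processing inequality to the indicator of $A_i$ gives
$$D_i\ge\nu(A_i)\log\frac1{\mathbb P(A_i)}-\log2,$$
and so $\mathbb P(A_i)\ge\frac14e^{-32x/k}$.

Lemma 7(i) now yields $a\ge\frac14e^{-32x/k}$, which is the first claim. If $k\ge64x$, then $\mathbb P(A_i)\ge\frac14e^{-1/2}>\frac18$. In that case Lemma 7(ii) yields $a>c_0\log N$, which is the second claim. ∎

*Proof of Theorem 2(a).* By (1), $-\log p_{\rm rw}(\sigma)\le\sum_k\log(1+\lambda_k)$. We split this sum into three ranges and use Lemma 8 together with $x\le n^{0.9}$.

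- For $k<64x$, each term is at most $C\log n+32x/k$. These terms sum to at most $Cx\log n\le C\sqrt x\,n^{0.45}\log n$.
- For $64x\le k\le n^{0.96}$, we have $\lambda_k\le\Lambda/k^2$ with $\Lambda=Cxn/\log n$. These terms sum to at most $\int_0^\infty\log(1+\Lambda/u^2)\,du=\pi\sqrt\Lambda$.
- The remaining terms sum to at most $\sum_{k>n^{0.96}}Cxn/k^2\le C\sqrt x\,n^{0.49}$.

All three bounds are $O(\sqrt{xn/\log n})$. ∎

*Proof of Theorem 2(b).* Let $r=n-2$ and $h=\sum_{i\le r}1/i$. Take a path $s,v_1,\dots,v_r$ with unit weights, and join every $v_i$ to $t$ with weight $b=x/(rh)\le3$. Let $\sigma$ assign every $v_i$ to $s$.

The time $\tau_{v_i}$ is the maximum of $i$ standard exponential variables, so its mean is at most $h$. Lemma 6 and Jensen's inequality give $p_{\rm contr}(\sigma)\ge e^{-rbh}=e^{-x}$.

Define $\kappa>0$ by $2\cosh\kappa=2+b$. Since $b\le3$, we have $\kappa\ge\sqrt b/2$. Solving the harmonic equations gives
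$$p_{\rm rw}(v_i\sim s)=\frac{\cosh((r+\frac12-i)\kappa)}{\cosh((r+\frac12)\kappa)}\le\frac1{\cosh(i\kappa)}.$$
A forest in $\mathcal F_s$ joins $v_r$ to $s$ exactly when it is the whole path. Thus $p_{\rm rw}(\sigma)=p_{\rm rw}(v_r\sim s)\le1/\cosh(r\kappa)$.

From $r\ge n/3$ and $h\le2\log n$, we get $r\kappa\ge\frac15\sqrt{xn/\log n}\ge\frac15$. The claim follows because $\log\cosh u\ge cu$ for $u\ge\frac15$. ∎

*Proof of Corollary 3.* Apply Theorem 2(a) with $x=2c(\log n)/n$. For small enough $c$, it gives $p_{\rm rw}(\sigma)>1/2$.

For the second statement, take the fan with $x=C(\log n)/n$. Then $p_{\rm contr}(\sigma)\ge1-x$. If $C$ is large, then $p_{\rm rw}(v_r\sim s)<1/2$, so the random walker assigns $v_r$ to $t$. ∎

## C Proofs for the confident random walker

For a connected rooted graph $H$ with masses $b_v\ge0$ on its $r(H)$ non-root vertices, define
$$J(H)=-\log\mathbb E\exp\Big(-\sum_vb_v\tau_v\Big),\qquad\Psi(H)=\sum_vb_vR_v,$$
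with $\tau_v$ and $R_v$ computed in $H$. When edges are contracted, masses are added, and mass that reaches the root is dropped. We delete loops and merge parallel edges by adding their weights, which changes neither $J$ nor $\Psi$.

**Lemma 9.** *Let $K=12\log n$ and $0<\varepsilon\le1$. If $H$ has at most $n$ vertices, then*
$$J(H)\le K\varepsilon\,r(H)+\Psi(H)/\varepsilon.$$

*Proof.* Let $H$ be a counterexample with the fewest vertices. Then $r(H)\ge1$. By minimality, every non-empty edge set $A$ satisfies
$$J(H)-J(H/A)>K\varepsilon+\frac{\Psi(H)-\Psi(H/A)}\varepsilon. \tag{5}$$
By Rayleigh monotonicity, $\Psi(H)-\Psi(H/A)$ is at least the sum of $b_vR_v$ over the vertices that $A$ joins to the root. In particular, it is non-negative. Write $W$ for the total edge weight of $H$ and $\beta$ for its total mass.

**1. Contracting one edge.** Conditioning on the first edge to open gives
$$e^{-J(H)}=\sum_e\frac{w_e}{W+\beta}\,e^{-J(H/e)}.$$
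By Jensen's inequality, $J(H)\le\log(1+\beta/W)+\sum_e(w_e/W)J(H/e)$. Together with (5), this shows that
$$z:=\beta/W>K\varepsilon. \tag{6}$$

**2. Contracting an excursion.** For a fixed edge set $A$, the time $\tau_v$ in $H$ is at most the corresponding time in $H/A$ plus $\sum_{e\in A}\xi_e$. The times in $H/A$ are independent of $(\xi_e)_{e\in A}$. Hence
$$J(H)-J(H/A)\le\sum_{e\in A}\log(1+\beta/w_e). \tag{7}$$

Now let $A$ be the set of edges used by a random walk that starts at the root and stops at its first return. Let $d$ be the weighted degree of the root. The walk visits $v$ with probability $1/(dR_v)$, and its expected number of traversals of $e$ is $2w_e/d$. The expectation of $\Psi(H)-\Psi(H/A)$ is therefore at least $\beta/d$. Taking expectations in (5) and (7) gives
$$\frac\beta\varepsilon\le2\sum_ew_e\log(1+\beta/w_e)\le2W\log(1+n^2z).$$
The last step uses Jensen's inequality and the fact that $H$ has at most $n^2$ edges.

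We have shown that $z/\log(1+n^2z)\le2\varepsilon$. The left side increases with $z$, so (6) implies
$$K\le2\log(1+n^2K\varepsilon)\le2\log(1+12n^2\log n)<2\log(n^6)=K.$$
This is a contradiction. ∎

*Proof of Theorem 4(a).* By (1), $\Psi(G_0)\le y$. Lemma 6, and Lemma 9 with $\varepsilon=\sqrt{y/(Kn)}\le1$, give
$$-\log p_{\rm contr}(\sigma)\le J(G_0)\le2\sqrt{Kny}\le7\sqrt{y\,n\log n}.\qquad∎$$

*Proof of Theorem 4(b).* Put
$$\ell=\lceil2\log_2n\rceil,\qquad k=\Big\lfloor\sqrt{(n-2)/(2\ell^3)}\Big\rfloor,\qquad M=2k\ell^2.$$
Take vertices $v_1,\dots,v_k$. Join each of them to $s$ by its own $M$ internally disjoint paths of $\ell$ unit edges, and to $t$ by one edge of weight $\ell$. This uses at most $2+2k^2\ell^3\le n$ vertices. Attach leaves to $s$ to reach exactly $n$. Let $\sigma$ assign every vertex except $t$ to $s$.

The $k$ bundles meet only at the seeds, so both probabilities factor over them. Each $v_i$ has resistance $\ell/M$ to the root in $G_0$, and for a single bundle the two bounds in (1) coincide. Thus
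$$p_{\rm rw}(\sigma)=(1+\ell^2/M)^{-k}\ge e^{-1/2}>\tfrac12.$$

The time $\zeta$ at which one given path is fully open is distributed as a sum of independent exponential variables with rates $1,\dots,\ell$. Hence $\mathbb Ee^{-\ell\zeta}=\prod_{j\le\ell}j/(j+\ell)\le2^{-\ell}$.

The time $\tau_{v_i}$ is the minimum of $M\le n\le2^{\ell/2}$ such times. Therefore $\mathbb Ee^{-\ell\tau_{v_i}}\le M2^{-\ell}\le2^{-\ell/2}$. By (2), $p_{\rm contr}(\sigma)\le2^{-k\ell/2}$, and $k\ell=\Theta(\sqrt{n/\log n})$. ∎

## D Proofs for minimum cuts

**Lemma 10.** *Let $L$ be the reduced Laplacian of a rooted tree with $r$ non-root vertices, in which every edge has weight $\gamma$. Let $B$ be a diagonal matrix of non-negative masses with sum $\beta$. Then*
$$\log\det(I+L^{-1}B)\le\sqrt{r\beta/\gamma}.$$

*Proof.* By scaling, assume $\gamma=1$. Apply Gaussian elimination to $L+B$, starting at the leaves. The pivot at $v$ is $1+z_v$, where
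$$z_v=b_v+\sum_{u\text{ child of }v}\frac{z_u}{1+z_u}.$$
Since $\det L=1$, the determinant in the statement is $\prod_v(1+z_v)$. Summing the recursion over $v$ gives
$$\sum_v\frac{z_v^2}{1+z_v}=\sum_vz_v-\sum_v\frac{z_v}{1+z_v}\le\beta.$$
The claim follows from $\log(1+z)\le z/\sqrt{1+z}$ for $z\ge0$ and the Cauchy–Schwarz inequality. ∎

*Proof of the lower bound in Theorem 5.* Scale the weights so that the minimum cut has cost 1. This does not change the Gibbs distribution.

**1. Choosing seeds.** Take $n-1$ pairs in $S\times T$ that form a spanning tree of the complete bipartite graph on $(S,T)$. Every 2-forest of $G$ separates at least one of these pairs. So some pair $(s,t)$ is separated with Gibbs probability at least $1/(n-1)$. With these seeds and $\sigma=(S,T)$, we have
$$p_{\rm Gibbs}(S,T)\ge p_{\rm rw}(\sigma)/(n-1).$$
By (1),
$$-\log p_{\rm rw}(\sigma)\le\log\det(I+L_S^{-1}B_S)+\log\det(I+L_T^{-1}B_T).$$
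Here $L_S$ and $L_T$ are the reduced Laplacians of $G[S]$ and $G[T]$, rooted at $s$ and $t$. Both subgraphs are connected because the cut is minimal. The masses on each side sum to at most 1.

**2. Packing trees.** Partition $S$ into $j$ parts. Each part has boundary weight at least 1 in $G$. These boundaries count every edge between the parts twice and every edge to $T$ once. The edges between the parts therefore have total weight at least $(j-1)/2$.

The fractional form of the Nash-Williams–Tutte theorem [15, 17] states the following. If every partition of a weighted graph into $j$ parts is crossed by weight at least $\gamma(j-1)$, then there is a random spanning tree $f$ with $\gamma\,\mathbb P(e\in f)\le w_e$ for all $e$. We apply it to $G[S]$ with $\gamma=1/2$. Writing $L_f$ for the reduced Laplacian of $f$ with all weights $1/2$, we obtain $L_S\succeq\mathbb EL_f$.

**3. Convexity.** For positive definite $Q$,
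$$\Phi(Q):=\log\det(I+Q^{-1}B_S)=\int_0^1\operatorname{tr}\big(B_S(Q+uB_S)^{-1}\big)\,du.$$
Matrix inversion is operator decreasing and operator convex [2], so $\Phi$ is decreasing and convex. By Lemma 10,
$$\Phi(L_S)\le\mathbb E\,\Phi(L_f)\le\sqrt{2(|S|-1)}.$$
The same argument applies to $T$. Finally, $\sqrt{2(|S|-1)}+\sqrt{2(|T|-1)}\le2\sqrt{n-2}$. ∎

*Proof of the upper bound in Theorem 5.* Let $n=2m\ge6$. Take two cycles $S$ and $T$ with $m$ vertices each and edge weights $1/2$. Join every vertex of $S$ to every vertex of $T$ with weight $1/m^2$. The cut $(S,T)$ has cost 1. Every other cut contains at least two cycle edges and one light edge, so $(S,T)$ is the unique minimum cut.

Let $Z$, $Z_S$ and $Z_T$ be the total weights of the spanning trees of $G$, $G[S]$ and $G[T]$. For $s\in S$ and $t\in T$, the 2-forests that separate $s$ from $t$ have total weight $Z\,R_{\rm eff}(s,t)$. This is at least $Z$, because a cut of cost 1 separates $s$ from $t$. Hence
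$$p_{\rm Gibbs}(S,T)\le Z_SZ_T/Z.$$

The non-zero Laplacian eigenvalues of each cycle are $\alpha_j=1-\cos(2\pi j/m)$ for $1\le j<m$. Those of $G$ are $2/m$ and two copies of each $\alpha_j+1/m$. Define $\kappa>0$ by $\cosh\kappa=1+1/m$, and recall the identities
$$\prod_{j=0}^{m-1}\big(\cosh\kappa-\cos(2\pi j/m)\big)=2^{1-m}\big(\cosh(m\kappa)-1\big),\qquad\prod_{j=1}^{m-1}\alpha_j=2^{1-m}m^2.$$
The matrix-tree theorem then gives
$$\frac Z{Z_SZ_T}=\prod_{j=1}^{m-1}\Big(\frac{\alpha_j+1/m}{\alpha_j}\Big)^2=\Big(\frac{\cosh(m\kappa)-1}m\Big)^2.$$
Since $m\kappa=n\operatorname{arsinh}(n^{-1/2})=\sqrt n-o(1)$, the right side equals $(1+o(1))\,e^{2\sqrt n}/n^2$. ∎
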